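# Polynomial-Time Reinforcement Learning in Reproducing Kernel Hilbert Spaces via Lifted Cross-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy search in a reproducing kernel Hilbert space (RKHS) is nonconvex, and for general systems its gradient methods are only guaranteed to reach stationary points. We show that the globally optimal value can be attained in polynomial time, both for one task and for the multi-task cross-learning problem. The dynamics and bounded rewards are arbitrary, and no coverage, realizability or spectral condition is assumed. Consider Gaussian policies with standard deviation $\sigma$ and mean of norm at most $R$, and put $\rho=R/(\sigma\sqrt{1-\gamma})$, where $\gamma$ is the discount factor. Our algorithm reaches accuracy $\alpha$ in time $\alpha^{-O(1+\rho)}$ per task. It minimizes a convex function of a signed martingale and rounds the result to a policy that depends on the history. Leaving the class of stationary policies is unavoidable: matching the same value with a stationary policy of any form is NP-hard, although the state is fully observed. Time-dependent Markov policies need time $\alpha^{-\Omega(\rho^2)}$ under the randomized exponential time hypothesis. Finally, the order of our exponent is optimal if continuous learning with errors is exponentially hard.

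## I. Introduction

In reinforcement learning (RL) an agent improves a control policy from observed rewards, without a model of the system. For continuous states and actions, a flexible choice is a Gaussian policy whose mean lies in an RKHS [2], [3]. Cerviño, Bazerque, Calvo-Fullana and Ribeiro [1] extended this approach to several tasks through *cross-learning*, which maximizes the total return while keeping each task's policy within distance $\epsilon$ of a central policy. The formulation assumes no relation among the dynamics or the rewards of the tasks.

The price of this generality is nonconvexity. The analyses in [1], [3] concern stationary points, and the later comparison of cross-learning with separate and consensus training concerns Gaussian mean estimation [4]. Global guarantees for policy gradient methods rely on state coverage and on the ability of the policy class to represent improvement directions [5], [6]. Kernel value iteration restricts the Bellman operator [7]. Agnostic RL asks only to compete with a given policy class, but its general results count samples and leave the search over the class to enumeration or an oracle [8]–[10]. That search can be NP-hard [11]. We ask whether an efficient algorithm can attain the optimal value of cross-learning for arbitrary tasks. To our knowledge, this was not known even for one task.

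We show that the answer depends on the kind of policy that the algorithm may return. In the following table the benchmark is always the best stationary RKHS policy, and the accuracy $\alpha$ tends to zero with the other parameters fixed.

| The returned policy may use | Running time | Hypothesis for the lower bound |
|---|---|---|
| the current state | not polynomial in $1/\alpha$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| the current state and time | at least $\alpha^{-\Omega(\rho^2)}$ | randomized exponential time hypothesis |
| the history | $\alpha^{-\Theta(1+\rho)}$ | exponential hardness of continuous learning with errors |

The upper bound is unconditional. For fixed accuracy it is also subexponential in the horizon $1/(1-\gamma)$. With several tasks, the algorithm learns a shared operator that plays the role of the central policy. Each task then needs a number of episodes whose exponent depends on $\epsilon$ but not on the norm of the center.

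Two facts drive the algorithm. First, the trajectory likelihood ratios of all policies in an RKHS ball are approximately linear functions of one computable feature, with controlled norm. Second, every signed martingale starting at one can be rounded online to a policy whose cost is at most a convex function of that martingale.

Several ingredients come from earlier work. Enlarging a nonconvex class to a kernel class follows Shalev-Shwartz, Shamir and Sridharan [12], whose result for halfspaces is the closest supervised analogue of ours. The higher cost of proper learning in that setting is studied in [13]. Linearity of the return in trajectory probabilities underlies the sequence form of games [14], and our rounding extends the multiclass hinge of [15], [16] from one decision to a sequence. We use Gaussian process mixtures as in [17] and random Fourier features as in [18]. Learning a shared positive semidefinite operator is due to [19], and our two-level update is of the type analyzed in [20], [21]. The lower bounds combine ideas on memoryless control [22], randomly labeled states [23], and periodic functions [24], [25].

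Section II states the problem. Section III linearizes the likelihood ratios and Section IV gives the convex relaxation. Section V presents the algorithm, Section VI proves its guarantee, and Section VII gives the lower bounds. Section VIII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Let $\mathcal S$ be a measurable state space and let the actions lie in $\mathbb R^p$. Bounded action sets are covered by letting the system clip the action. A task is a Markov decision process (MDP) with an initial distribution, a transition kernel, and rewards in $[0,1]$. A policy $\pi$ is any randomized rule that selects $a_t$ from the history up to $s_t$. Its normalized return in task $i$ is

$$U_i(\pi)=(1-\gamma)\,\mathbb E_{i,\pi}\sum_{t\ge1}\gamma^{t-1}r_i(s_t,a_t),\qquad \gamma\in(0,1).\tag{1}$$

Let $\kappa$ be a measurable positive semidefinite kernel with $\kappa(s,s)\le1$. Let $\mathcal H$ be the RKHS of $\mathbb R^p$-valued functions with kernel $\kappa I_p$, assumed separable. Each $h\in\mathcal H$ defines the stationary policy $\pi_h$ that draws $a_t\sim\mathcal N(h(s_t),\sigma^2I_p)$.

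### A. Cross-learning

For $N$ tasks, the optimal value of cross-learning is

$$P^\star=\sup_{g,h_1,\dots,h_N\in\mathcal H}\ \frac1N\sum_{i=1}^NU_i(\pi_{h_i})\quad\text{subject to}\quad\|h_i-g\|\le\epsilon,\ \ \|g\|\le B.\tag{PCL}$$

Taking $N=1$ gives ordinary policy search over an RKHS ball.

**Remark 1.** The bound on $g$ is absent from [1], but some such bound is needed. Without it, a one-state task could reward only a unit interval of actions at an unknown location on the line, and no fixed budget would suffice to find it.

### B. Learning objective

The learner knows $B,\epsilon,\sigma,\gamma$ and can evaluate $\kappa$. It accesses a task only by running episodes from the initial distribution. Given $\alpha\in(0,1)$, it must return policies $\hat\pi_i$ such that

$$\mathbb E\,\frac1N\sum_{i=1}^NU_i(\hat\pi_i)\ge P^\star-\alpha.\tag{2}$$

These policies need not be of the form $\pi_h$. We charge unit time for an arithmetic operation, an elementary function, a kernel evaluation or a random draw, and cubic time for a symmetric eigendecomposition. Rounding errors are not tracked.

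Put $R=B+\epsilon>0$ and

$$\rho=\frac{R}{\sigma\sqrt{1-\gamma}},\qquad\rho_\epsilon=\frac{\epsilon}{\sigma\sqrt{1-\gamma}}.\tag{3}$$

After rescaling the actions, $B$ and $\epsilon$, we assume $\sigma=1$. Define the episode length and the cost of an episode by

$$T=\left\lceil\frac{\ln(4/\alpha)}{1-\gamma}\right\rceil,\qquad c=1-(1-\gamma)\sum_{t=1}^T\gamma^{t-1}r_i(s_t,a_t)\in[0,1].\tag{4}$$

Since $\gamma^T\le\alpha/4$, every policy satisfies

$$1-U_i(\pi)\le\mathbb E_{i,\pi}[c]\le1-U_i(\pi)+\alpha/4.\tag{5}$$

## III. Lifting the Policy Space

### A. The exploration policy

Consider a history $(s_1,a_1,\dots,s_t,a_t)$ with $t\le T$. Stack its actions in $a\in\mathbb R^{pt}$, and let $Xh=(h(s_1),\dots,h(s_t))$. The Gram matrix $\mathbf K=XX^*$ has operator norm at most $T$ and trace at most $d:=pT$. For $\lambda'\ge0$, define the Gaussian density

$$q_t^{h,\lambda'}=\mathcal N(a;\,Xh,\,I+\lambda'\mathbf K),\qquad q_0^{h,\lambda'}=1.\tag{6}$$

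For fixed states, integrating $q_t^{h,\lambda'}$ over $a_t$ gives $q_{t-1}^{h,\lambda'}$. Their ratio is therefore the action density of a history-dependent Gaussian policy. For $\lambda'=0$ this policy is $\pi_h$.

Set

$$\Lambda=R\sqrt d,\qquad\lambda=R/\sqrt d,\qquad\lambda_j=2^{1-j}\lambda\quad(0\le j\le J),\qquad\lambda_{J+1}=0,\tag{7}$$

where $J$ is the least positive integer with $2^{1-J}\lambda T\le2$. Note that $\lambda d=R^2/\lambda=\Lambda$ and $J\le1+\log_2(1+\Lambda)$.

All data are collected by the *exploration policy*, whose action density is $q_t^{0,\lambda_0}/q_{t-1}^{0,\lambda_0}$. We write $\mathbb E_i$ for expectation under this policy in task $i$. The transition kernels cancel in likelihood ratios, so $q_t^{h,\lambda'}/q_t^{0,\lambda_0}$ is the likelihood ratio of two policies and has expectation one in every task. In particular, the likelihood ratio of $\pi_h$ is

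$$L_t^h=q_t^{h,0}/q_t^{0,\lambda_0}.\tag{8}$$

Its conditional expectation given the history up to $s_t$ is $L_{t-1}^h$.

We factor $L_t^h$ by removing the variance $\lambda_0$ one scale at a time. Let $S_j=I+\lambda_j\mathbf K$ and $z=X^*S_0^{-1}a$. Define

$$(y_0,V_0)=(\lambda Xz,\ S_1^{-1}),\qquad(y_j,V_j)=(a,\ S_{j+1}^{-1}-S_j^{-1})\quad(1\le j\le J),$$

$$E_j(h)=\exp\left(-\tfrac12(y_j-Xh)^\top V_j(y_j-Xh)\right).$$

These matrices satisfy $0\preceq V_j\preceq S_{j+1}^{-1}$.

**Lemma 1.** *For $1\le j\le J+1$,*

$$\frac{q_t^{h,\lambda_j}}{q_t^{0,\lambda_0}}=\left(\frac{\det S_0}{\det S_j}\right)^{1/2}e^{\langle h,z\rangle-\lambda\|z\|^2/2}\prod_{l=0}^{j-1}E_l(h).\tag{9}$$

*If $\|h\|\le R$, then $L_t^h\le(\det S_0)^{1/2}e^{\langle h,z\rangle-\lambda\|z\|^2/2}\le e^{3\Lambda/2}$.*

*Proof.* Let $x=S_0^{-1}a$. Since $S_0=S_1+\lambda\mathbf K$, we have $a-Xh=S_1x+(y_0-Xh)$. Hence

$$(a-Xh)^\top S_1^{-1}(a-Xh)=x^\top S_1x+2\lambda\|z\|^2-2\langle h,z\rangle-2\ln E_0(h).$$

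Subtracting $a^\top S_0^{-1}a=x^\top S_1x+\lambda\|z\|^2$ proves (9) for $j=1$. The other cases follow from

$$q_t^{h,\lambda_{j+1}}/q_t^{h,\lambda_j}=(\det S_j/\det S_{j+1})^{1/2}E_j(h),\qquad 1\le j\le J.$$

For the last claim, take $j=J+1$ and use $E_l\le1$, $\det S_0\le e^{\lambda_0d}=e^{2\Lambda}$, and $R\|z\|-\lambda\|z\|^2/2\le\Lambda/2$. ∎

### B. Linearizing the likelihood ratio

Each $E_j$ is a Gaussian characteristic function. We sample its frequencies and discard the large ones. Define

$$\delta=\frac{\alpha}{16T(J+1)},\qquad\mu_j=\min\{T,1/\lambda_{j+1}\},\qquad\Omega_j=3\sqrt d+\sqrt{2\mu_j\ln(1/\delta)},\tag{10}$$

with $\mu_J=T$, and let $\Omega=\sum_{j=0}^J\Omega_j$. The minimality of $J$ gives $\mu_j\le2^{-(J-1-j)}T$ for $j<J$. Summing a geometric series yields

$$6\sqrt d\le\Omega\le3(J+1)\sqrt d+7\sqrt{T\ln(1/\delta)}.\tag{11}$$

Given a history, draw independent vectors $\xi_j\sim\mathcal N(0,V_j)$ and put $\omega_j=X^*\xi_j$. With $\mathrm i$ the imaginary unit, let

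$$\zeta=z-\mathrm i\sum_{j=0}^J\omega_j,\qquad\beta=(\det S_0)^{1/2}e^{-\lambda\|z\|^2/2}\prod_{j=0}^Je^{\mathrm i\xi_j^\top y_j}\,\mathbf 1\{\|\omega_j\|\le\Omega_j\}.\tag{12}$$

Without the indicators, $\beta e^{\langle h,\zeta\rangle}$ would be an unbiased estimate of $L_t^h$. Here and below, inner products are extended bilinearly to complex vectors, while norms are Hermitian.

To make the exponential linear, let $\mathcal F=\bigoplus_{k\ge0}\mathcal H^{\otimes k}$ and $\operatorname{Exp}(x)=\bigoplus_kx^{\otimes k}/\sqrt{k!}$. Then

$$\langle\operatorname{Exp}(x),\operatorname{Exp}(x')\rangle=e^{\langle x,x'\rangle},\qquad\|\operatorname{Exp}(x)\|=e^{\|x\|^2/2}.\tag{13}$$

Our lifted space is the real Hilbert space $\mathcal W=\mathcal F\otimes\mathcal F$. Its first factor carries the center and its second carries the deviation of a task from the center. We identify $\mathcal W$ with the Hilbert–Schmidt operators on $\mathcal F$, so that $\langle u\otimes v,w\rangle=\langle w^*u,v\rangle$. An *atom* of the history is the random element

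$$\phi=\operatorname{Re}\left[\beta e^{R\Omega/2}\operatorname{Exp}\big(\sqrt{B/\Omega}\,\zeta\big)\otimes\operatorname{Exp}\big(\sqrt{\epsilon/\Omega}\,\zeta\big)\right]\in\mathcal W.\tag{14}$$

The *feature* $\Phi_t$ of the history is the average of $m=\lceil(24T/\alpha)^2e^{3\Lambda}\rceil$ independent atoms.

For $\|g\|\le B$ and $\|f\|\le\epsilon$, define

$$u_g=e^{-B\Omega/2}\operatorname{Exp}\big(\sqrt{\Omega/B}\,g\big),\qquad v_f=e^{-\epsilon\Omega/2}\operatorname{Exp}\big(\sqrt{\Omega/\epsilon}\,f\big).\tag{15}$$

If a radius is zero, the corresponding vector is $\operatorname{Exp}(0)$. Both vectors have norm at most one.

**Lemma 2.** *For every task $i$, every $t\le T$, and all $\|g\|\le B$ and $\|f\|\le\epsilon$,*

$$\|\Phi_t\|\le e^{\Lambda+R\Omega},\qquad\|\Phi_t^*u_g\|\le e^{2\Lambda+\epsilon\Omega},\tag{16}$$

$$\mathbb E_i\left|\langle u_g\otimes v_f,\Phi_t\rangle-L_t^{g+f}\right|\le\frac{\alpha}{16T}+\frac{\alpha}{24T}.\tag{17}$$

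*Proof.* See Appendix A. ∎

## IV. Convex Relaxation

A general linear function of $\Phi_t$ is not a likelihood ratio. It need not be normalized, and it may be negative. We enforce normalization by centering the features, and we handle negative values through the objective.

Implement the exploration policy as follows. After observing $s_t$, draw $m$ independent candidate actions $a_t^1,\dots,a_t^m$ from its action density. For each candidate, draw the feature $\Phi_t^k$ of the history extended by $a_t^k$. Then select $k_t$ uniformly and play $a_t^{k_t}$. The other candidates require no interaction with the system. Starting from $\Psi_0=0$, set

$$\Psi_t^k=\Psi_{t-1}+\Phi_t^k-\frac1m\sum_{l=1}^m\Phi_t^l,\qquad\Psi_t=\Psi_t^{k_t}.\tag{18}$$

For $w\in\mathcal W$, put $M_t^k=1+\langle w,\Psi_t^k\rangle$ and $M_t=M_t^{k_t}$. This process is a signed martingale, because

$$M_0=1,\qquad\frac1m\sum_{k=1}^mM_t^k=M_{t-1}.\tag{19}$$

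**Definition 1.** The *rounded policy* $\pi^w$ draws candidates and features in the same way, but selects candidate $k$ with probability proportional to $(M_t^k)_+=\max\{M_t^k,0\}$. After time $T$ it plays the zero action.

Along its own trajectories this policy keeps $M_t>0$. By (19), some candidate then has positive weight at the next step, so the rule is well defined. Our surrogate for its cost is the convex function

$$C_i(w)=\mathbb E_i\left[c\,\big(1+\langle w,\Psi_T\rangle\big)_+\right].\tag{20}$$

**Proposition 1.** *For every $w\in\mathcal W$, we have $1-U_i(\pi^w)\le C_i(w)$.*

*Proof.* Include the candidates, features and selected indices in the trajectory. The rounded and exploration policies differ only in the law of the indices. Their likelihood ratio $\hat L$ is zero unless $M_1,\dots,M_T$ are all positive. In that case (19) gives

$$\hat L=\prod_{t=1}^T\frac{M_t}{\frac1m\sum_k(M_t^k)_+}\le\prod_{t=1}^T\frac{M_t}{M_{t-1}}=M_T.$$

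Thus $\hat L\le(M_T)_+$ always. Since $c\ge0$, we obtain $\mathbb E_{i,\pi^w}[c]=\mathbb E_i[c\hat L]\le C_i(w)$. Now apply (5). ∎

Rounding therefore loses nothing, whatever the horizon. In the other direction, the surrogate is nearly exact on the policies of (PCL).

**Proposition 2.** *If $\|g\|\le B$ and $\|f\|\le\epsilon$, then*

$$C_i(u_g\otimes v_f)\le1-U_i(\pi_{g+f})+\alpha/2.$$

*Proof.* Let $w=u_g\otimes v_f$ and $L_t=L_t^{g+f}$. Let $L_{t,k}$ be the ratio (8) at candidate $k$, and put $e_{t,k}=\langle w,\Phi_t^k\rangle-L_{t,k}$. Telescoping (18) gives

$$M_T-L_T=\sum_{t=1}^T\left[e_{t,k_t}-\frac1m\sum_ke_{t,k}-\Big(\frac1m\sum_kL_{t,k}-L_{t-1}\Big)\right].$$

Each candidate history with its feature, including the selected one, has the law considered in Lemma 2. So (17) bounds the mean absolute value of each of the first two terms.

Given the past and $s_t$, the variables $L_{t,k}$ are independent, have mean $L_{t-1}$, and lie in $[0,e^{3\Lambda/2}]$. The third term thus has mean absolute value at most $e^{3\Lambda/2}/\sqrt m\le\alpha/(24T)$. In total,

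$$\mathbb E_i|M_T-L_T|\le\frac{2\alpha}{16}+\frac{3\alpha}{24}=\frac\alpha4.$$

Finally, $(M_T)_+\le L_T+|M_T-L_T|$ and $\mathbb E_i[cL_T]=\mathbb E_{i,\pi_{g+f}}[c]$. The claim follows from (5). ∎

## V. Lifted Cross-learning Algorithm

The lifted solutions $u_g\otimes v_{h_i-g}$ share their first factor. If $u_g$ were known, each task could restrict its search by multiplying its gradients by $u_g\otimes u_g$. We learn a positive semidefinite operator $A$ on $\mathcal F$ that serves this purpose.

By (16) and (18), every episode and every $\|g\|\le B$ satisfy

$$\|\Psi_T\|\le G:=2Te^{\Lambda+R\Omega},\qquad\|\Psi_T^*u_g\|\le\Gamma:=2Te^{2\Lambda+\epsilon\Omega}.\tag{21}$$

Choose

$$n=\left\lceil\frac{16\Gamma^2}{\alpha^2}\right\rceil,\quad\eta=\frac1{\Gamma\sqrt n},\quad\bar Z=\frac{\eta nG^2}2,\quad N_0=\left\lceil\frac{16\bar Z^2}{\alpha^2}\right\rceil,\quad\eta_0=\frac1{\bar Z\sqrt{N_0}}.\tag{22}$$

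Let $\mathcal P_+$ be the Hilbert–Schmidt projection onto the positive semidefinite cone.

> **Algorithm 1: Adaptation to task $i$ with operator $A$**
>
> 1. Set $w_1=0$.
> 2. For $k=1,\dots,n$:
>    - Run an exploration episode in task $i$. Let $c_k$ be its cost and $\psi_k$ its value of $\Psi_T$.
>    - Set $\theta_k=c_k\mathbf 1\{1+\langle w_k,\psi_k\rangle>0\}$ and $\nabla_k=\theta_k\psi_k$.
>    - Set $w_{k+1}=w_k-\eta A\nabla_k$.
> 3. Return $\bar w=\frac1n\sum_{k=1}^nw_k$ and $Z=\frac{\eta}{2n}\sum_{k\ne k'}\nabla_k\nabla_{k'}^*$.

> **Algorithm 2: Lifted cross-learning**
>
> 1. Set $A_1=0$.
> 2. For $l=1,\dots,N_0$, draw a task uniformly, run Algorithm 1 on it with $A_l$ to obtain $Z_l$, and set $A_{l+1}=\mathcal P_+[A_l+\eta_0Z_l]$.
> 3. Draw $\hat A$ uniformly from $A_1,\dots,A_{N_0}$.
> 4. For each task $i$, run Algorithm 1 with $\hat A$ to obtain $\bar w_i$, and return $\hat\pi_i=\pi^{\bar w_i}$.

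We refer to Steps 1–3 of Algorithm 2 as *training*.

### A. Dictionary complexity

All operations can be carried out on finite matrices. An atom is a linear combination of tensor products of four real vectors, namely the real and imaginary parts of the two exponential vectors in (14). Each $\zeta$ is a kernel expansion over at most $T$ visited states. Since $\overline{\operatorname{Exp}(x)}=\operatorname{Exp}(\bar x)$, identity (13) gives the inner product of any two such real vectors in $O(pT^2)$ operations.

An episode creates $Tm^2$ atoms. Training therefore produces a common dictionary of at most $4Tm^2nN_0$ vectors. Adapting to a task and executing its policy add at most $4Tm^2(n+1)$ private vectors. After orthonormalization through the Gram matrix, every operator in the algorithms is a matrix over these vectors, and $\mathcal P_+$ sets negative eigenvalues to zero.

Consequently training, each adaptation, and each action of a returned policy take time polynomial in $p,T,m,n,N_0$, with an absolute degree.

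## VI. Global Convergence of the Algorithm

We first compare one run of Algorithm 1 with a fixed lifted policy. For such a run, write $\ell_k(w)=c_k(1+\langle w,\psi_k\rangle)_+$.

**Lemma 3.** *Let $u=u_g$ with $\|g\|\le B$, and let $\|v\|\le1$. Every run of Algorithm 1 with self-adjoint $A$ satisfies*

$$\frac1n\sum_k\ell_k(w_k)\le\frac1n\sum_k\ell_k(u\otimes v)+\frac\alpha4+\langle u\otimes u-A,Z\rangle.\tag{23}$$

*Proof.* Let $\bar\theta=\frac1n\sum_k\theta_k$. We have $\ell_k(w_k)=\theta_k+\langle w_k,\nabla_k\rangle$ and $w_k=-\eta A\sum_{k'<k}\nabla_{k'}$. The left side of (23) therefore equals $\bar\theta-\langle A,Z\rangle$.

Put $x=\frac1n\sum_k\nabla_k^*u$. By (21) and completion of a square,

$$\langle u\otimes u,Z\rangle=\frac{\eta n}2\|x\|^2-\frac{\eta}{2n}\sum_k\|\nabla_k^*u\|^2\ge-\langle x,v\rangle-\frac1{2\eta n}-\frac{\eta\Gamma^2}2.$$

Moreover, $\frac1{2\eta n}+\frac{\eta\Gamma^2}2=\Gamma/\sqrt n\le\alpha/4$. Hence

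$$\bar\theta-\langle u\otimes u,Z\rangle\le\frac1n\sum_k\theta_k\big(1+\langle u\otimes v,\psi_k\rangle\big)+\frac\alpha4.$$

Since $0\le\theta_k\le c_k$, the $k$th summand is at most $\ell_k(u\otimes v)$. Adding $\langle u\otimes u-A,Z\rangle$ to both sides proves (23). ∎

The last term of (23) is controlled by the standard analysis of projected gradient steps [26].

**Lemma 4.** *If $\|u\|\le1$, every run of Algorithm 2 satisfies*

$$\frac1{N_0}\sum_{l=1}^{N_0}\langle u\otimes u-A_l,Z_l\rangle\le\frac\alpha4.$$

*Proof.* Let $A^\star=u\otimes u$. Each $Z_l$ is self-adjoint, and $\|Z_l\|\le\bar Z$ by (21). As $\mathcal P_+$ is nonexpansive and fixes $A^\star$,

$$\|A_{l+1}-A^\star\|^2\le\|A_l-A^\star\|^2-2\eta_0\langle A^\star-A_l,Z_l\rangle+\eta_0^2\bar Z^2.$$

Sum over $l$ and use $\|A_1-A^\star\|\le1$. The average in the statement is then at most $\bar Z/\sqrt{N_0}\le\alpha/4$. ∎

**Theorem 1.** *For arbitrary tasks and any kernel with $\kappa(s,s)\le1$, Algorithm 2 returns policies satisfying*

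$$\mathbb E\,\frac1N\sum_{i=1}^NU_i(\hat\pi_i)\ge P^\star-\alpha.$$

*It uses $N_0n$ training episodes, independently of $N$, and $n$ further episodes per task. Training, each adaptation, and each action take time at most*

$$(pT/\alpha)^{O(1)}\exp\left(O\Big(\Lambda\ln(2+\Lambda)+R\sqrt{T\ln(1/\delta)}\Big)\right).\tag{24}$$

*In particular, for fixed $p,B,\epsilon,\sigma,\gamma$ and $\alpha\to0$, this time is $\alpha^{-O(1+\rho)}$, and*

$$n\le\alpha^{-2-14\rho_\epsilon-o(1)}.$$

*The constants in $O(\cdot)$ are absolute. No bound depends on the state space, the kernel or the tasks.*

*Proof.* Fix a feasible point $(g,h_1,\dots,h_N)$ of (PCL), and let $w_i^\star=u_g\otimes v_{h_i-g}$. Let $V(A)$ be the expectation of $C_i(\bar w)$ when Algorithm 1 is run with $A$ on a uniformly drawn task $i$.

The iterate $w_k$ is determined before episode $k$, and the law of that episode depends only on the task. Thus the conditional expectation of $\ell_k(w_k)$ is $C_i(w_k)$. By convexity of $C_i$, the left side of (23) in round $l$ has expectation at least $\mathbb EV(A_l)$.

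Apply Lemma 3 in each round with $v=v_{h_i-g}$, where $i$ is the task drawn. Averaging over the rounds and using Lemma 4 gives

$$\mathbb EV(\hat A)\le\frac1N\sum_iC_i(w_i^\star)+\frac\alpha2.$$

Propositions 1 and 2 now yield

$$1-\mathbb E\,\frac1N\sum_iU_i(\hat\pi_i)\le\mathbb EV(\hat A)\le1-\frac1N\sum_iU_i(\pi_{h_i})+\alpha.$$

Taking the supremum over feasible points proves the first claim.

By (22), $N_0=O(G^4/\alpha^4)$. Since $\Lambda\le R\Omega/6$, each of $m,n,N_0$ is at most $(T/\alpha)^{O(1)}e^{O(R\Omega)}$. Section V-A and (11) give (24).

Finally, let $\alpha\to0$. Then $(J+1)\sqrt d=o(\ln(1/\alpha))$ and

$$\sqrt{T\ln(1/\delta)}=(1+o(1))\frac{\ln(1/\alpha)}{\sqrt{1-\gamma}}.$$

Substituting into (24), and into $n=O(T^2e^{4\Lambda+2\epsilon\Omega}/\alpha^2)$ through (11), gives the two exponents. ∎

For fixed $\alpha,p,R$, the bound (24) is $\exp(\tilde O((1-\gamma)^{-1/2}))$, where $\tilde O$ hides logarithmic factors. The running time is thus subexponential in the horizon.

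**Remark 2 (unseen tasks).** Training only needs independent draws from a distribution of tasks. The same proof shows that $n$ episodes on a fresh task from that distribution give expected return at least

$$\sup_{\|g\|\le B}\ \mathbb E_{\text{task }i}\sup_{\|h-g\|\le\epsilon}U_i(\pi_h)-\alpha.$$

Also, the Markov property was never used. Theorem 1 remains true when $s_t$ is a partial observation.

**Remark 3 (high probability).** Returns lie in $[0,1]$, so a run attains $P^\star-2\alpha$ with probability at least $\alpha$. Repeat the algorithm $\lceil\alpha^{-1}\ln(2/\delta')\rceil$ times, estimate each average return to within $\alpha/2$ from fresh episodes, and keep the best run. This attains $P^\star-3\alpha$ with probability $1-\delta'$, still in polynomial time.

## VII. Computational Limits

Theorem 1 returns policies with memory, and its exponent grows with $\rho$. We now show that both features are forced, already for $N=p=1$ and $\epsilon=0$.

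### A. Definitions and assumptions

**Definition 2.** Fix rational $B,\sigma,\gamma$. A *learner of degree $D$* satisfies (2) for every task, kernel and $\alpha$. Its training, and each action of its output, take time at most $\alpha^{-D}$ times a polynomial in the length of a state and in the time index. Its output is *stationary* if it is a randomized program whose only input is $s_t$. It is *Markov* if its only inputs are $s_t$ and $t$.

No other restriction is placed on the representation or the action distribution of the output. The reductions below use the learner as a black box, so the hardness hypotheses are to be read in the model of computation in which it runs.

The randomized exponential time hypothesis states that, for some $c>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. We use the following standard consequence [28, Ch. 14]. There is $c_1>0$ such that, for every sufficiently large fixed $k$, no randomized algorithm decides in time $O(\nu^{c_1k})$ whether a $\nu$-vertex graph has an independent set of size $k$.

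Our last hypothesis concerns continuous learning with errors. A sample is a pair $(x,\vartheta)$ with $x\sim\mathcal N(0,I_\nu)$. In the *null* case, $\vartheta$ is independent of $x$ and uniform on $[0,2\pi)$. In the *planted* case,

$$\vartheta=\sqrt{8\pi\nu}\,\langle x^\circ,x\rangle+e\pmod{2\pi},\qquad e\sim\mathcal N(0,\pi/2),$$

where $x^\circ$ is a uniformly random unit vector shared by all samples.

**Assumption 1.** There is $c_0>0$ such that no randomized algorithm with access to independent samples identifies the case with probability $2/3$ in time $O(e^{c_0\nu})$.

Up to scaling, this is the problem of [24] with frequency $2\sqrt\nu$ and noise parameter $1/2$. That paper gives a polynomial-time quantum reduction to it from worst-case lattice problems with polynomial approximation factors. Assumption 1 is the exponential form of the resulting hardness conjecture.

### B. Lower bounds

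**Theorem 2.**

*(a) For any $B,\sigma>0$ and $\gamma\in(0,1)$, there is no learner of finite degree with stationary output unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) Under the randomized exponential time hypothesis there are constants $c,\rho_0>0$ with the following property. If $\gamma\ge1/2$ and $\rho\ge\rho_0$, every learner with Markov output has degree at least $c\rho^2$.*

*Proof.* See Appendix B. ∎

Part (a) covers every algorithm that returns an RKHS policy, including any variant of the projected method of [1]. It equally covers neural networks of the current state. Memory cannot raise the optimal return of an MDP, but Theorems 1 and 2 show that it can make a given return much easier to reach.

**Theorem 3.** *Under Assumption 1, if $\gamma\ge1/2$, every learner has degree at least $c_0\rho/53-2$, whatever policies it returns.*

*Proof.* See Appendix C. ∎

Together with Theorem 1, this shows that the optimal degree is $\Theta(\rho)$ for large $\rho$.

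## VIII. Conclusions

The optimal value of cross-learning with a bounded center can be attained in polynomial time for arbitrary tasks. The degree of the polynomial is governed by $\rho=R/(\sigma\sqrt{1-\gamma})$, and under a lattice-type assumption no algorithm improves its order. After a training phase whose length does not depend on the number of tasks, the exponent of the per-task episode count depends only on $\rho_\epsilon$.

The returned policies match the value of (PCL) without being feasible for it, which Theorem 2 shows to be unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The constants in our exponents are large, and we do not claim that the algorithm is practical as stated. We leave open whether time-dependent Markov policies can be learned with any finite degree.

## Appendix A: Proof of Lemma 2

*Norm bounds.* It suffices to treat one atom with $\beta\ne0$. Then $\|\zeta\|^2\le\|z\|^2+\Omega^2$ and $|\beta|\le e^{\Lambda-\lambda\|z\|^2/2}$. By (11), $R/\Omega\le\lambda/6$. Hence (13) gives

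$$\|\phi\|\le|\beta|\exp\left(\frac{R\Omega}2+\frac{R\|\zeta\|^2}{2\Omega}\right)\le e^{\Lambda+R\Omega}.$$

Next,

$$\phi^*u_g=\operatorname{Re}\left[\beta e^{\epsilon\Omega/2}e^{\langle g,\zeta\rangle}\operatorname{Exp}\big(\sqrt{\epsilon/\Omega}\,\zeta\big)\right].$$

Since $|e^{\langle g,\zeta\rangle}|=e^{\langle g,z\rangle}$ and $\epsilon/(2\Omega)\le\lambda/4$,

$$\|\phi^*u_g\|\le\exp\left(\Lambda+\epsilon\Omega+R\|z\|-\frac\lambda4\|z\|^2\right)\le e^{\Lambda+\epsilon\Omega+R^2/\lambda}.$$

This proves (16).

*Discarded frequencies.* Fix the history. The covariance of $\omega_j$ is $X^*V_jX\preceq X^*S_{j+1}^{-1}X$. The nonzero eigenvalues of the latter operator are $x/(1+\lambda_{j+1}x)$, where $x$ runs over the nonzero eigenvalues of $\mathbf K$. The covariance therefore has trace at most $d$ and operator norm at most $\mu_j$. Gaussian concentration [29, Thm. 5.6] gives

$$\Pr\left(\|\omega_j\|>\sqrt d+\sqrt{2\mu_jx}\right)\le e^{-x}\qquad(x\ge0).$$

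We have $\mu_j\lambda_j\le2$ for every $j$. For $j<J$ this follows from $\lambda_j=2\lambda_{j+1}$, and for $j=J$ from the definition of $J$. Taking $x=\lambda_jd+\ln(1/\delta)$ yields

$$\Pr(\|\omega_j\|>\Omega_j)\le\delta e^{-\lambda_jd}.\tag{25}$$

*Bias.* Let $h=g+f$. By (13)–(15),

$$\langle u_g\otimes v_f,\phi\rangle=\operatorname{Re}\big[\beta e^{\langle h,\zeta\rangle}\big].$$

Define, with the history fixed,

$$\tilde E_j=\mathbb E_{\xi_j}\left[e^{\mathrm i\xi_j^\top(y_j-Xh)}\,\mathbf 1\{\|\omega_j\|\le\Omega_j\}\right].$$

This number is real by symmetry, and $|\tilde E_j|\le1$. Without the indicator it would equal $E_j=E_j(h)$, so (25) gives $|E_j-\tilde E_j|\le\delta e^{-\lambda_jd}$.

Write $F=(\det S_0)^{1/2}e^{\langle h,z\rangle-\lambda\|z\|^2/2}$. Lemma 1 gives $L_t^h=F\prod_jE_j$. By independence of the $\xi_j$, the conditional mean of $\langle u_g\otimes v_f,\phi\rangle$ is $\tilde L=F\prod_j\tilde E_j$. Now telescope:

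$$L_t^h-\tilde L=\sum_{j=0}^JF\Big(\prod_{l<j}E_l\Big)(E_j-\tilde E_j)\prod_{l>j}\tilde E_l.$$

The term $j=0$ has absolute value at most $e^{3\Lambda/2}\delta e^{-2\Lambda}\le\delta$. For $j\ge1$, identity (9) and $\det S_j\le e^{\lambda_jd}$ bound the absolute value of the term by

$$(\det S_j)^{1/2}\,\frac{q_t^{h,\lambda_j}}{q_t^{0,\lambda_0}}\,\delta e^{-\lambda_jd}\le\delta\,\frac{q_t^{h,\lambda_j}}{q_t^{0,\lambda_0}}.$$

The last ratio has expectation one, however the states depend on earlier actions. Therefore

$$\mathbb E_i|L_t^h-\tilde L|\le(J+1)\delta=\frac{\alpha}{16T}.$$

*Sampling error.* By Lemma 1, $|\beta e^{\langle h,\zeta\rangle}|\le F\le e^{3\Lambda/2}$. The average over $m$ independent atoms thus differs from $\tilde L$ by at most $e^{3\Lambda/2}/\sqrt m\le\alpha/(24T)$ in mean absolute value. Adding the bias proves (17). ∎

## Appendix B: Proof of Theorem 2

We take $\sigma=1$ and use the elementary bound

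$$\Pr(\mathcal N(b,1)>0)\ge\tfrac12+\tfrac b3\qquad(0\le b\le1).\tag{26}$$

### Hiding a memory in the state

Both reductions describe a machine with a finite set $\mathcal Z$ of internal states. Each $z\in\mathcal Z$ determines a reward and a displayed symbol $v(z)\in\{0,\dots,\nu\}$. Transitions depend on $z$ and on the sign of the action. The machine pays one reward and then moves to an absorbing state with reward zero.

The agent observes the symbol together with a label in $\{1,\dots,Q|\mathcal Z|\}$. The kernel equals one when the symbols agree and zero otherwise. Thus functions in $\mathcal H$ ignore the label, and $\|h\|^2=\sum_vh(v)^2$. We compare two ways of producing labels.

- In the *real* environment, fix a bijection $\Pi$ from $\mathcal Z\times\{1,\dots,Q\}$ to the labels. At each step show $\Pi(z,j)$ for a fresh uniform $j$. The label determines $z$, so this is a fully observed MDP. Its value $P^\star$ does not depend on $\Pi$.
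- In the *ideal* environment, each label is fresh and uniform.

Let $\Pi$ be uniformly random, and consider any interaction of at most $\tau$ steps. Both environments can be coupled with one whose labels are drawn uniformly without replacement. The real coupling holds until an index $j$ repeats, and the ideal coupling holds until a label repeats. Each event has probability at most $\tau^2/(2Q)$. The real and ideal transcripts are therefore within total variation distance $\tau^2/Q$.

Run a learner of degree $D$ in the ideal environment, and then run its output for one episode. Enforce its time bounds by substituting a default output or action if they are exceeded. Let $Y\in[0,1]$ be the normalized return of the final episode, and let $\tau$ bound the total number of steps. Choose $Q\ge\tau^2/\alpha$. This is possible with labels of logarithmic length, since $\tau$ grows only polynomially in $\log Q$. The learner's guarantee holds for every $\Pi$, so

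$$\mathbb EY\ge P^\star-2\alpha.$$

Consequently, for a known threshold $U_0$, we can use $O(\alpha^{-2})$ independent repetitions to distinguish these two cases:

- **Yes:** $P^\star\ge U_0+3\alpha$.
- **No:** every policy of the permitted type has ideal return at most $U_0$.

### Part (a)

Monotone 1-in-3 SAT is NP-complete [27]. It asks whether $\nu$ Boolean variables can be set so that each of a given list of triples contains exactly one true variable. Put $b=1/\nu$ and

$$F(x)=-\sum_{v=1}^\nu(x_v^2-b^2)^2-\sum_{\text{triples }\{u,v,w\}}(x_u+x_v+x_w+b)^2.$$

A satisfying assignment, encoded by $x_v=b$ for true and $x_v=-b$ for false, gives $F(x)=0$.

Conversely, suppose that $F(x)>-b^4/16$. Then $|x_v^2-b^2|<b^2/4$, so $|x_v-b\operatorname{sgn}x_v|<b/4$ for every $v$. Each triple also has $|x_u+x_v+x_w+b|<b/4$. It follows that

$$|\operatorname{sgn}x_u+\operatorname{sgn}x_v+\operatorname{sgn}x_w+1|<1.$$

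This integer is zero, so the signs form a satisfying assignment. Unsatisfiable instances therefore have $F\le-b^4/16$ everywhere.

Expand $F$ into monomials. Let $W$ be the sum of the absolute values of their coefficients, which is polynomial in $\nu$. The machine selects a monomial with probability proportional to the absolute value of its coefficient. It displays the variables one at a time, with multiplicity, and pads to four steps with the symbol $0$, whose actions it ignores. At step five it pays $(1+\chi)/2$. Here $\chi$ is the sign of the coefficient times the product of the signs of the actions, where a zero action counts as negative.

For a stationary policy in the ideal environment, let $x_v$ be the mean sign of its action at symbol $v$ and a uniform label. Given the monomial, the signs at different steps are independent. The return is therefore

$$\frac{(1-\gamma)\gamma^4}2\left(1+\frac{F(x)}W\right).$$

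By (26) and symmetry, each vector $x\in\{\pm b\}^\nu$ is realized by some $\pi_h$ with $|h(v)|\le3b/2$ and $h(0)=0$. For large $\nu$ this gives $\|h\|\le3/(2\sqrt\nu)\le B$. Satisfiable and unsatisfiable instances are thus Yes and No instances for

$$\alpha=\frac{(1-\gamma)\gamma^4b^4}{96W}.$$

As $1/\alpha$ is polynomial in $\nu$, a learner of finite degree decides the problem in randomized polynomial time.

### Part (b)

Assume $\rho\ge1$. Put $k=\lceil\rho^2\rceil$ and $b=B/\sqrt k$, so that $(1-\gamma)/2\le b^2\le1$. Given a graph on $\nu$ vertices, set $c_{vv}=1$, set $c_{uv}=-1$ for adjacent vertices, and set $c_{uv}=0$ otherwise. Let

$$F(x,y)=\sum_{u,v}c_{uv}x_uy_v,\qquad x,y\in[0,1]^\nu.$$

This bilinear function attains its maximum at binary vectors. For such vectors, let $I=\{v:x_v=y_v=1\}$. Then $F(x,y)$ is at most $|I|$ minus the number of edges inside $I$. Deleting one endpoint of each such edge shows that this is at most the independence number.

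Let $H=\lceil36\ln(4\nu^2)/(1-\gamma)\rceil$. The machine selects a uniform ordered pair $(u,v)$. It displays $u$ for $H$ steps and then $v$ for $H$ steps. A phase *accepts* if its fraction of positive actions exceeds $1/2+b/6$. At step $2H+1$ the machine pays $(1+c_{uv})/2$ if both phases accept, and $1/2$ otherwise.

For a Markov policy in the ideal environment, the phases accept independently given $(u,v)$, with probabilities $x_u$ and $y_v$. The return is

$$\frac{(1-\gamma)\gamma^{2H}}2\left(1+\frac{F(x,y)}{\nu^2}\right).$$

If there is no independent set of size $k$, then $F\le k-1$. If $I$ is such a set, take $h=b\mathbf 1_I$, which has norm $B$. By (26) and Hoeffding's inequality, each acceptance probability is within $e^{-Hb^2/18}\le1/(4\nu^2)$ of the indicator of $I$. Hence $F\ge k-1/2$. We obtain Yes and No instances for

$$\alpha=\frac{(1-\gamma)\gamma^{2H}}{12\nu^2}.$$

For $\gamma\ge1/2$ we have $\gamma\ge e^{-2(1-\gamma)}$, so $1/\alpha=O(\nu^{290})$. A learner of degree $D$ therefore decides the independent set problem in time $\nu^{290(D+2)+O(1)}$, with an absolute constant in the exponent. The hypothesis forces $290(D+2)+O(1)\ge c_1k$. This gives $D\ge c\rho^2$ for sufficiently large $\rho$. ∎

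## Appendix C: Proof of Theorem 3

Take $\sigma=1$ and set

$$H=\left\lceil\frac{\nu}{B\sqrt{1-\gamma}}\right\rceil,\qquad\varkappa=\frac{\sqrt{32\pi}\,\nu}{BH}.$$

An episode begins by drawing $x\sim\mathcal N(0,I_\nu)$. During the first $H$ steps, the state consists of $x$, the time, and the sum of the earlier actions. The system then draws $\vartheta$ from its conditional law given $x$ and moves to a state that pays

$$\frac12+\frac12\,\mathbf 1\{\|x\|\le2\sqrt\nu\}\cos\Big(\vartheta-\varkappa\sum_{t=1}^Ha_t\Big).$$

All other rewards are zero. This is an MDP in both the null and the planted case. One sample $(x,\vartheta)$ simulates one episode, with $\vartheta$ withheld until the $H$ actions have been taken.

Use the linear kernel with feature $\varphi(x)=\mathbf 1\{\|x\|\le2\sqrt\nu\}\,x/(2\sqrt\nu)$, which has norm at most one.

In the null case $\vartheta$ is independent of $x$ and of the actions. Every policy has return $U_0=(1-\gamma)\gamma^H/2$.

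In the planted case take $h=B\langle x^\circ,\varphi(\cdot)\rangle$, which has norm at most $B$. The event $\|x\|\le2\sqrt\nu$ has probability at least $3/4$. On this event, under $\pi_h$,

$$\varkappa\sum_{t=1}^Ha_t=\sqrt{8\pi\nu}\,\langle x^\circ,x\rangle+\mathcal N(0,\varkappa^2H).$$

The cosine thus has conditional mean $\exp(-\pi/4-\varkappa^2H/2)$. The choice of $H$ gives $\varkappa^2H/2\le16\pi\nu/\rho$ and $\gamma^H\ge e^{-1-2\nu/\rho}$. Therefore

$$P^\star-U_0\ge\frac38(1-\gamma)e^{-1-\pi/4}e^{-53\nu/\rho}\ge2\alpha,\qquad\text{where }\ \alpha:=\frac{1-\gamma}{40}e^{-53\nu/\rho}.$$

Train a learner of degree $D$ at this accuracy and run its output for one episode. The expected return equals $U_0$ in the null case and is at least $U_0+\alpha$ in the planted case. Repeating the experiment $O(\alpha^{-2})$ times distinguishes the cases in time $e^{53(D+2)\nu/\rho}\operatorname{poly}(\nu)$. Assumption 1 requires $53(D+2)/\rho\ge c_0$, as claimed. ∎
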